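# A nearly optimal black-box lower bound for randomized semidefinite programming algorithms based on balanced Newton systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short-step primal-dual methods halve the duality gap of a semidefinite program of order $n$ by solving $O(\sqrt n)$ Newton systems. We show that randomization cannot improve this count by more than logarithmic factors in the following black-box model. The algorithm learns about the constraints only by posing Newton systems, which are solved to $\beta\ge\log_2 n$ bits. Its right-hand sides, steps and other computations are unrestricted. Each system has condition number at most $2^\beta$ and is $\kappa$-balanced, which roughly means that its condition number is at most $\kappa^2$ outside a small fixed fraction of the dimensions. We construct a random problem with a known central point on which every such algorithm needs $\Omega(\sqrt n/(\kappa\beta\log n))$ systems to halve the gap. During this halving, $\kappa=O(1)$ and $\beta=O(\log n)$ suffice for the whole Monteiro–Tsuchiya family in its operator norm neighborhood, and for the Nesterov–Todd direction in the wide neighborhood. For these parameters, the randomized complexity lies between $\Omega(\sqrt n/\log^2 n)$ and $O(\sqrt n)$.

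**Key words.** semidefinite programming, interior-point methods, randomized algorithms, lower bounds, primal-dual methods

**AMS subject classifications.** 90C22, 90C51, 90C60, 68Q17

## 1. Introduction

Nesterov and Nemirovskii [18] showed that a semidefinite programming (SDP) problem of order $n$ can be solved with $O(\sqrt n)$ Newton steps per halving of the duality gap. Many primal-dual search directions followed. They include the Alizadeh–Haeberly–Overton direction [1], the direction found in [8, 10, 14], and the Nesterov–Todd (NT) direction [19]. Whole families were then analyzed by Monteiro [15] and by Monteiro and Tsuchiya [16]. The family of [16], called the MT family, comes from linearizing

$$(PXP^T)^{1/2}(P^{-T}SP^{-1})(PXP^T)^{1/2}=\mu I$$

for an arbitrary nonsingular $P$. In each case, the best bound obtained is again $O(\sqrt n)$. This raises the question of whether a better use of these systems could lower the exponent.

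The classical lower bounds restrict the trajectory of the algorithm. Todd and Ye [24] obtain $\Omega(n^{1/3})$ for a class of long-step methods. Deza, Nematollahi, and Terlaky [6] use redundant constraints to make the central path turn nearly $\sqrt n$ times. The papers [2, 3] give exponential bounds for path-following methods on problems with very large data. These results do not cover an algorithm that leaves the path, or that solves systems only to gather information.

Randomization makes this omission significant. Lee and Sidford [11] use random right-hand sides to estimate the importance of each constraint. They solve linear programs with $\widetilde O(\sqrt{\mathrm{rank}})$ systems per halving, and so escape the examples of [6]. Song and Zhang [21] have extended this approach to SDP, and random sampling is also central to the fast algorithms of [5, 22]. We know of no published bound of order near $\sqrt n$ for randomized algorithms with unrestricted trajectories.

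This paper proves such a bound in a black-box model. An algorithm poses Newton systems adaptively and at random, with arbitrary right-hand sides, and may process the answers in any way. It has no other access to the constraints. We impose two restrictions:

1. The systems have condition number at most $2^\beta$ and are solved with relative residual $2^{-\beta}$, where $\beta\ge\log_2n$.
2. The systems are $\kappa$-balanced (Definition 2.1).

We show that $\Omega(\sqrt n/(\kappa\beta\log n))$ systems are then needed to halve the gap from a central point (Theorem 6.3). The bound persists when the errors of the solver are independent Gaussian noise (Corollary 6.4). For the parameters of the standard methods, it matches the upper bound of [16] within a factor $O(\log^2n)$ (Corollary 6.5). We also show that algorithms using only exact orthogonal projections onto the constraint subspace need $\Omega(\sqrt n/\log n)$ of them (Corollary 5.4).

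The hard problem contains a chain of nearly $\sqrt n$ pairs of rank-one matrices, hidden in a random subspace. Each pair leads to the next, and substantial progress requires reaching the end of the chain. Random chains go back to Nemirovski [17]; see also [26]. There, the undiscovered part of the chain has no effect on the answers, whereas here it affects every answer. Its effect, however, is small in operator norm compared with the surrounding noise, as for a spiked random matrix below the detection threshold [13]. The main work is to show that adaptive queries cannot amplify it. Our use of likelihood ratios and rotational invariance is in the spirit of the matrix-vector lower bounds in [4, 20].

Section 2 describes the problem and the class of algorithms. Section 3 constructs the random problem, and section 4 contains two technical estimates. Section 5 proves the lower bound for exact projections, and section 6 extends it to Newton systems. Section 7 discusses what remains open.

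### 1.1. Notation and terminology

The space $\mathcal S^n$ of symmetric matrices carries the inner product $X\bullet S=\operatorname{Tr}XS$ and the norm $\|\cdot\|_F$. Euclidean and operator norms are written $\|\cdot\|$, and $\Pi_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$. A tuple of elements of $\mathcal S^n$ is regarded as a matrix with these elements as columns. The letters $c,C$ denote positive absolute constants that may change from line to line.

We use the following standard facts. See [25] for (F1)–(F3), [23] for (F4), and [7] for (F5).

**(F1)** If $v$ is uniform on the unit sphere of $\mathbb R^q$, then $\mathbb E e^{a^Tv}\le e^{\|a\|^2/2q}$. A 1-Lipschitz function of $v$ exceeds its mean by $t$ with probability at most $2e^{-cqt^2}$.

**(F2)** That sphere has an $\varepsilon$-net of size at most $(1+2/\varepsilon)^q$. Maximizing a linear form over a $1/2$-net, or the modulus of a quadratic or bilinear form over $1/4$-nets, loses at most a factor 2.

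**(F3)** If $g$ is standard Gaussian and $\|B\|_F\le1$, then $\mathbb P(|g^TBg-\operatorname{Tr}B|>t)\le2e^{-c\min(t,t^2)}$.

**(F4)** If $\Delta$ is symmetric and $\|\Delta\|_F\le1/4$, the Cholesky factor of $I+\Delta$ is within $C\|\Delta\|_F$ of $I$ in Frobenius norm.

**(F5)** For $q\ge s+p$, the first $s$ rows $Z$ of a uniform orthonormal $p$-frame in $\mathbb R^q$ have density proportional to $\det(I-Z^TZ)^{(q-s-p-1)/2}$ on $\{\|Z\|<1\}$.

We also use a consequence of invariance. After adaptive evaluations of a uniformly random isometry and its inverse, the isometry is still uniform between the orthogonal complements of the vectors seen.

## 2. The SDP problem and preliminary discussion

This section defines the model and shows that it contains the usual search directions.

### 2.1. The SDP problem

Let $\mathcal L^\perp$ be the span of the constraint matrices $A_1,\dots,A_m\in\mathcal S^n$, and let $\mathcal L$ be its orthogonal complement. After scaling, a primal-dual pair with a known central point takes the form

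$$\min\{\operatorname{Tr}X: X\in I+\mathcal L,\ X\succeq0\},\qquad \max\{n-\operatorname{Tr}S: S\in I+\mathcal L^\perp,\ S\succeq0\}.\tag{2.1}$$

The pair $(I,I)$ is central and has duality gap $n$. Every feasible pair satisfies $(X-I)\bullet(S-I)=0$, that is,

$$X\bullet S=\operatorname{Tr}X+\operatorname{Tr}S-n.\tag{2.2}$$

Put $\mu=X\bullet S/n$. The neighborhoods $\mathcal N_F(\gamma)$ and $\mathcal N_\infty(\gamma)$ consist of the strictly feasible pairs for which $X^{1/2}SX^{1/2}-\mu I$ has Frobenius norm, respectively operator norm, at most $\gamma\mu$. The wide neighborhood $\mathcal N_{-\infty}(\gamma)$ requires only $\lambda_{\min}(XS)\ge(1-\gamma)\mu$.

### 2.2. Newton systems and the generic algorithm

A *Newton system* is specified by a linear operator $\mathcal M$ on $\mathcal S^n$, not necessarily self-adjoint, and a matrix $H\in\mathcal S^n$. It reads

$$\Delta X+\mathcal M\Delta S=H,\qquad \Delta X\in\mathcal L,\quad\Delta S\in\mathcal L^\perp.\tag{2.3}$$

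The systems of infeasible methods also have this form, in the unknowns $X+\Delta X-I$ and $S+\Delta S-I$. The choice $\mathcal M=\mathcal I$ gives the projection onto $\mathcal L$. Throughout, $\delta=10^{-6}$.

**Definition 2.1.** The operator $\mathcal M$ is *$\kappa$-balanced* if there are $\rho>0$ and a subspace $\mathcal U\subset\mathcal S^n$ of codimension at most $\delta n^2$ such that

$$\rho\|Y\|_F^2+\rho^{-1}\|\mathcal MY\|_F^2\le\kappa\,Y\bullet\mathcal MY\qquad(Y\in\mathcal U).\tag{2.4}$$

It is *$(\kappa,\beta)$-admissible* if, in addition, $Y\bullet\mathcal MY\ge2^{-\beta}\|\mathcal M\|\,\|Y\|_F^2$ for all $Y\in\mathcal S^n$.

For example, a self-adjoint $\mathcal M$ is $\kappa$-balanced if all but $\delta n^2$ of its eigenvalues lie in $[2\rho/\kappa,\rho\kappa/2]$.

A *$\beta$-bit solver* returns $(\Delta X,\Delta S)\in\mathcal L\times\mathcal L^\perp$ with

$$\|\Delta X+\mathcal M\Delta S-H\|_F\le2^{-\beta}\|H\|_F.\tag{2.5}$$

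Its answer may depend on the earlier systems, but it does not see the random choices of the algorithm.

**Algorithm I.**

**Repeat** at most $T$ times:

1. Using random choices and all previous answers, select a $(\kappa,\beta)$-admissible $\mathcal M$ and any $H$.
2. Obtain an answer to (2.3) from the solver.

**End.** Output a pair $(X,S)$, computed in any way from the answers and the random choices.

All rules are assumed measurable. The next lemma provides admissible systems.

**Lemma 2.2.** *Let $W\succ0$ satisfy $\operatorname{Tr}W+\operatorname{Tr}W^{-1}\le an$, and put $\mathcal WY=W^{1/2}YW^{1/2}$. Suppose that $\|Y\|_F^2+\|\mathcal TY\|_F^2\le a\,Y\bullet\mathcal TY$ for all $Y$. Then $\mathcal M=\mathcal W\mathcal T\mathcal W$ is $(\kappa,\beta)$-admissible with $\kappa=4a^3/\delta^2$ and $2^\beta=a^6n^4$.*

*Proof.* Let $t=2a/\delta$. At most $an/t$ eigenvalues of $W$ lie outside $[1/t,t]$. The matrices supported on the span of the remaining eigenvectors form a subspace $\mathcal B$ of codimension at most $an^2/t$.

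Take $\mathcal U=\{Y\in\mathcal B:\mathcal T\mathcal WY\in\mathcal B\}$, which has codimension at most $\delta n^2$. On $\mathcal U$ we have $\|Y\|_F\le t\|\mathcal WY\|_F$ and $\|\mathcal MY\|_F\le t\|\mathcal T\mathcal WY\|_F$. This gives (2.4) with $\rho=1$ and $\kappa=at^2$. The value of $\beta$ follows from $\|\mathcal W^{\pm1}\|\le an$, $\|\mathcal T\|\le a$ and $Y\bullet\mathcal TY\ge\|Y\|_F^2/a$. ∎

**Corollary 2.3.** *Fix $\gamma$ and suppose $1/4\le\mu\le1$. The following systems are admissible with $\kappa=O(1)$ and $\beta=O(\log n)$:*

(a) *the NT system at any point of $\mathcal N_{-\infty}(\gamma)$, if $\gamma<1$;*

(b) *the MT system with any scaling matrix $P$ at any point of $\mathcal N_\infty(\gamma)$, if $\gamma<1/\sqrt2$.*

*Proof.* By (2.2), $\operatorname{Tr}X+\operatorname{Tr}S\le2n$. In (a), $\mathcal T=\mathcal I$ and $WSW=X$. The matrix $W^{-1/2}XW^{-1/2}=W^{1/2}SW^{1/2}$ has eigenvalues at least $\sqrt{(1-\gamma)\mu}$. Hence $\operatorname{Tr}W+\operatorname{Tr}W^{-1}=O(n)$.

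In (b), the proof of [16, Lemma 2.3] shows that for $P=I$ the left-hand side of the linearized equation is

$$\mu(\mathcal I+\mathcal E)(X^{-1/2}\Delta XX^{-1/2})+X^{1/2}\Delta SX^{1/2},\qquad\|\mathcal E\|\le\sqrt2\gamma.$$

For general $P$, the matrix $(PXP^T)^{-1/2}PX^{1/2}$ is orthogonal, so an orthogonal congruence brings the equation to the same form. Apply Lemma 2.2 with $W=X$ and $\mathcal T=\mu^{-1}(\mathcal I+\mathcal E)^{-1}$, noting that $X^{-1}\preceq S/((1-\gamma)\mu)$. ∎

## 3. A random family of problems

Let $\lambda>0$ be a sufficiently small absolute constant, and let $n=2\nu$ be sufficiently large in terms of $\lambda$. The constants $c,C$ do not depend on $\lambda$. Set

$$\alpha=\frac{\lambda}{\sqrt n},\qquad k=\Big\lfloor\frac{\lambda^2\sqrt n}{\log n}\Big\rfloor,\qquad r=2k+2,\qquad m=\frac{\nu(\nu+1)}2,\qquad\eta=n^{-10}.$$

An event is *negligible* if its probability is at most $e^{-c\lambda\sqrt n}$. Unions of polynomially many such events are again negligible.

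Split the block-diagonal matrices with two blocks of order $\nu$ into two orthogonal *sides* of dimension $m$:

$$\mathcal H_1=\{\operatorname{diag}(Y,0):\operatorname{Tr}Y=0\}\oplus\mathbb RJ_1,\qquad \mathcal H_2=\{\operatorname{diag}(0,Y):\operatorname{Tr}Y=0\}\oplus\mathbb RJ_2.$$

Here $J_1=I/\sqrt n$ and $J_2=\operatorname{diag}(I,-I)/\sqrt n$.

There are $r$ *levels*. Even levels belong to side 1 and odd levels to side 2. Level $j$ carries two unit vectors $u_j,w_j\in\mathbb R^\nu$. On each side, independently, the $r$ vectors are a uniformly random rotation of a fixed system whose pairwise inner products all equal $\nu^{-1/2}$. In the block of level $j$, define

$$U_j=\frac{u_ju_j^T-I/\nu}{\sqrt{1-1/\nu}},\qquad W_j=\frac{w_jw_j^T-I/\nu}{\sqrt{1-1/\nu}}.$$

The choice of inner products makes these $2r$ matrices orthonormal. Define the *keys*

$$E_1'=J_1,\qquad E_j=\frac{U_j-W_j}{\sqrt2}\quad(j\le r),\qquad E'_{j+1}=-\frac{U_j+W_j}{\sqrt2}\quad(j<r).$$

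Level $j$ owns $E_j$ and $E'_{j+1}$. Level $r$ owns only $E_r$, and references to its second key are to be omitted. Each side contains $r$ orthonormal keys, and $E_j'$ and $E_j$ lie on opposite sides.

We perturb the keys so that they have a density. To each key add $\eta\xi$, where $\xi$ is an independent standard Gaussian element of its side. Then apply the Gram–Schmidt process on each side in a fixed order, and call the results $\widetilde E_j,\widetilde E_j'$. Let $\Omega$ be the event that every $\xi$ has norm less than $n$. Its complement is negligible. On $\Omega$, by (F4), each key moves by at most $n^{-8}$.

The pair $\{\widetilde E_j',\widetilde E_j\}$ is *link* $j$. Write $K_j$ for its member in $\mathcal H_1$, so that $K_r=\widetilde E_r$. Let $\mathcal O:\mathcal H_1\to\mathcal H_2$ be uniform among the isometries that send every $K_j$ to the other member of its link. Our random problem is (2.1) with

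$$\mathcal L^\perp=\{Y-\mathcal OY:Y\in\mathcal H_1\}.\tag{3.1}$$

It has $m$ constraints. The reflection $\mathcal R=2\Pi_{\mathcal L}-\mathcal I$ equals $\mathcal O$ on $\mathcal H_1$, $\mathcal O^{-1}$ on $\mathcal H_2$, and the identity on the off-diagonal blocks.

The first lemma shows that progress requires correlation with the last link.

**Lemma 3.1.** *Assume $\Omega$. Let $X\succeq0$, and suppose that $D=X-I$ is within Frobenius distance 1 of $\mathcal L$ or of $\mathcal L^\perp$. If $|D\bullet K_r|\le4\alpha\|D\|_F$, then $\operatorname{Tr}X\ge0.9n$.*

*Proof.* We may assume $\operatorname{Tr}X\le n$, so that $\|D\|_F\le2n$. If $D$ is close to $\mathcal L$, use the identity

$$\widetilde E_1'=\sum_{j\le r}(\widetilde E_j'-\widetilde E_j)+\sum_{j<r}(\widetilde E_j-\widetilde E_{j+1}')+K_r.$$

The first sum lies in $\mathcal L^\perp$ and has norm $\sqrt{2r}$. In the second sum, $E_j-E'_{j+1}=\sqrt2U_j$, and $D\bullet U_j=X\bullet U_j\ge-3$. Removing the perturbations in that sum and on the left changes the inner product with $D$ by at most 1. Therefore

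$$\frac{\operatorname{Tr}X-n}{\sqrt n}\ge-\sqrt{2r}-5r-1-8\lambda\sqrt n\ge-0.1\sqrt n.$$

If $D$ is close to $\mathcal L^\perp$, argue in the same way from

$$\widetilde E_1'=\sum_{j\le r}(\widetilde E_j'+\widetilde E_j)-\sum_{j<r}(\widetilde E_j+\widetilde E_{j+1}')-K_r.$$

Now the first sum lies in $\mathcal L$, and $-(E_j+E'_{j+1})=\sqrt2W_j$. ∎

The order of orthogonalization matters very little.

**Lemma 3.2.** *Let $\mathbb P_\ell$ be the law obtained when the keys of level $\ell$ are orthogonalized last on their side. For any event $\mathcal B$ determined by the vectors, the perturbed keys and $\mathcal O$,*

$$\mathbb P(\mathcal B)\le2\,\mathbb P_\ell(\mathcal B\cap\Omega)+3\,\mathbb P(\Omega^c).$$

*Proof.* Let $f_1,\dots,f_r$ be the keys of that side in the order used, and let $q_1,\dots,q_r$ be their perturbations. Integrating out the radius at each Gram–Schmidt step shows that the frame $(q_j)$ has density proportional to

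$$\prod_j\mathbb E\,(q_j\bullet f_j+\eta g)_+^{m-j}\;\cdot\;\exp\Big(\frac1{2\eta^2}\sum_{i\le j}(q_i\bullet f_j)^2\Big).$$

Here $g$ is a standard normal variable, and the constant of proportionality does not depend on the order.

Suppose $\|q_j-f_j\|_F\le n^{-8}$ for all $j$. Then the product is $1+o(1)$. For $i\ne j$, orthonormality gives

$$q_i\bullet f_j+q_j\bullet f_i=-(q_i-f_i)\bullet(q_j-f_j),$$

so the squares of the two terms on the left differ by at most $2n^{-24}$. A change of order thus changes the exponent by at most $r^2n^{-4}$. The two densities are within a factor 2 on this set of frames, and the claim follows. ∎

## 4. Technical results

Fix one of the vectors $u_j,w_j$, call it $u$, and condition on all the others. Then

$$u=\bar u+\sigma v,\qquad\|\bar u\|^2\le2r/\nu,\qquad\sigma^2=1-\|\bar u\|^2.\tag{4.1}$$

Here $\bar u$ is fixed, and $v$ is uniform on the unit sphere of the orthogonal complement $R$ of the other vectors on that side. The dimension of $R$ is $q=\nu-r+1$. The bound on $\bar u$ holds because the Gram matrix of the vectors has eigenvalues at least $1/2$.

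The next lemma describes $u$ after a quadratic reweighting with small operator norm. It shows that $uu^T$ remains nearly orthogonal to any matrix that is nearly orthogonal to the reweighting.

**Lemma 4.1.** *Let $C_0$ be an absolute constant. Let $A,Y\in\mathcal S^\nu$ be traceless, with*

$$\|A\|\le C_0\lambda n,\qquad\|A\|_F\le C_0\alpha n^2,\qquad\|Y\|_F\le1,\qquad|Y\bullet A|\le C_0\lambda n.$$

*If the law (4.1) is reweighted by a density proportional to $\exp(u^TAu)$, then the event $|u^TYu|>\alpha/20$ is negligible.*

*Proof.* Let $B$ be the compression of $2\sigma^2A$ to $R$, and let $a=2\sigma\Pi_RA\bar u$. The density of $v$ is proportional to $\exp(v^TBv/2+a^Tv)$. Choose $\gamma$ with $|\gamma-q|\le\|B\|$ such that the operator $\Sigma=(\gamma I-B)^{-1}$ on $R$ has trace 1. Its eigenvalues lie between $c/n$ and $C/n$. Let $g\sim N(0,\Sigma)$. Then $\|g\|^2\ge1/2$ except with probability $e^{-cn}$.

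We first treat $v=g/\|g\|$. Expand

$$\Sigma=\gamma^{-1}\Pi_R+\gamma^{-2}B+\gamma^{-2}B^2\Sigma.$$

Since $Y$ is traceless, $|Y\bullet\Pi_R|\le\sqrt r$. Compression to $R$ changes $A$ by at most $2\sqrt r\|A\|$ in Frobenius norm, so $|Y\bullet B|\le C\sqrt r\,n$. Also $\|B^2\Sigma\|_F\le C\lambda\alpha n^2$. Hence

$$|Y\bullet\Sigma|\le C\sqrt r/n+C\lambda\alpha\le\alpha/200.$$

By (F3), $|g^TYg|\le\alpha/100$ outside a negligible event. The Gaussian variable $\bar u^TYg$ has variance at most $Cr/n^2$, so its modulus exceeds $\alpha/200$ with negligible probability. Finally $|\bar u^TY\bar u|\le2r/\nu=o(\alpha)$. Together these bounds give $|u^TYu|\le\alpha/20$.

Next consider the density proportional to $\exp(v^TBv/2)$. We compare it with the law of $g/\|g\|$, as in the rejection sampler of [9]. That law has density proportional to $t^{-q/2}$, where $t=v^T\Sigma^{-1}v/q$. The ratio of the two densities is therefore proportional to

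$$\psi(t)=\exp\big(-\tfrac q2(t-1-\log t)\big)\le1.$$

For $v=g/\|g\|$, the variable $t$ is the quotient of $g^T\Sigma^{-1}g/q$ and $\|g\|^2$. Both have mean 1 and variance $O(1/n)$, so Chebyshev's inequality gives $\mathbb E\psi(t)\ge c$. The density ratio is thus at most $C$, and the event remains negligible.

It remains to include the factor $e^{a^Tv}$. By symmetry, its mean under the last density is at least 1. Since $\|a\|\le C\sqrt{nr}$, its second moment is at most

$$C\,\mathbb E e^{2\sqrt2|a^Tg|}+Ce^{2\|a\|-cn}\le e^{Cr}.$$

As $r=o(\sqrt n)$, the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.2.** *Let $\mathcal N\subset\mathcal S^n$ be a fixed subspace of dimension at most $2\delta n^2$. Conditionally on the vectors of the other levels, $\|\Pi_{\mathcal N}E_\ell\|_F\le1/20$ except with probability $e^{-cn}$.*

*Proof.* In the notation (4.1), $U_\ell$ differs from $V=vv^T-\Pi_R/q$ by $o(1)$ in Frobenius norm. Every unit matrix $Y$ satisfies $\mathbb E(Y\bullet V)^2\le2/q^2$, so $\mathbb E\|\Pi_{\mathcal N}V\|_F\le5\sqrt\delta$. This norm is a 2-Lipschitz function of $v$. By (F1), $\|\Pi_{\mathcal N}U_\ell\|_F\le1/30$ except with probability $e^{-cn}$. The same holds for $W_\ell$, and $\sqrt2/30<1/20$. ∎

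## 5. Algorithms based on exact projections

A *probe* submits a matrix in $\mathcal H_1$ or in $\mathcal H_2$ and receives its exact image under $\mathcal R$. A *probing algorithm* makes $k$ adaptive probes. Before probe $i$, it is also given links $1,\dots,2i-1$ for free. By fixing its random choices, we may assume that it is deterministic.

Let $Y_s$ be whichever of the $s$th probe and its answer lies in $\mathcal H_1$, and put $\mathcal K_i=\operatorname{span}\{Y_1,\dots,Y_i\}$. Let $\Pi_0$ project $\mathcal H_1$ onto the orthogonal complement of all the $K_j$. Let $\Pi_\ell$ project onto the complement of the $K_j$ with $j\ne\ell,\ell+1$.

Apply the Gram–Schmidt process to $\Pi_\ell Y_1,\dots,\Pi_\ell Y_i$, recording zero whenever a vector depends on its predecessors. Let $Z_\ell(i)\in\mathbb R^{i\times2}$ contain the inner products of the resulting vectors with $K_\ell$ and $K_{\ell+1}$. Row $s$ is an *own* row if probe $s$ was submitted on the side of level $\ell$, and a *foreign* row otherwise.

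We shall show that the own rows stay small. The foreign rows of a level are, up to a small error, own rows of its neighbors, and this will close an induction.

Fix $0\le i\le k$ and $\ell\ge2i+2$, and work under $\mathbb P_\ell$. Condition on all the vectors and Gaussian perturbations except those of level $\ell$, assuming that these perturbations satisfy the inequalities defining $\Omega$. This fixes all other perturbed keys, including the free links. We use the following notation.

- $\theta=(u_\ell,w_\ell)$, and $\pi$ is its law given the other vectors.
- $E=(E_\ell,E'_{\ell+1})$, and $N$ is the corresponding perturbed pair.
- $\mathcal F$ and $\mathcal F'$ are the orthogonal complements of the links other than $\ell,\ell+1$, in the side of level $\ell$ and in the opposite side, respectively.
- $\mathcal O':\mathcal F'\to\mathcal F$ is the restriction of $\mathcal R$.

The isometry $\mathcal O'$ is uniform subject to $\mathcal O'N'=N$, where $N'$ is a fixed pair. The first $i$ probes are equivalent to adaptive evaluations of $\mathcal O'$ and its inverse. After zero rows are dropped, their transcript $\tau$ consists of orthonormal tuples $G'$ in $\mathcal F'$ and $G=\mathcal O'G'$ in $\mathcal F$. Moreover,

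$$Z:=Z_\ell(i)=G'^TN'=G^TN.$$

Let $\mathbb P_0$ be the law of $\tau$ when $\mathcal O'$ is instead uniform with no constraint.

**Lemma 5.1.** *For every set $\mathcal B$ of pairs $(\tau,\theta)$ on which $\|Z\|_F\le2\alpha$,*

$$\mathbb P_\ell(\mathcal B\cap\Omega)\le Cn^{21k}\;\mathbb E_0\int\mathbf 1_{\mathcal B}\,\mathbf 1\{\|Z-G^TE\|_F\le n^{-7}\}\;e^{m\|Z\|_F^2/2}\,d\pi(\theta).$$

*Proof.* Fix $\theta$. The pair $N$ is the orthonormalization of $B=\Pi_{\mathcal F}E+\eta\Xi$, where $\Xi$ is a standard Gaussian pair in $\mathcal F$. Restrict its law to the event $\|\Xi\|_F<2n$, which contains $\Omega$. On this event $\|B-E\|_F\le C\sqrt r\,n^{-8}$, and so $\|N-E\|_F\le n^{-7}$.

Under $\mathbb P_0$, given $\tau$, the pair $\mathcal O'N'$ is a uniform frame conditioned to have coordinates $Z$ along $G$. The likelihood ratio of $\tau$ is therefore $h(Z)/f(Z)$. Here $h$ and $f$ are the densities of $G^TN$, with $G$ held fixed, under the restricted law and the uniform law.

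To bound $h$, write $B_1=G^TB$, and let $B_2$ be the part of $B$ orthogonal to $G$. These are independent. We have $G^TN=B_1L^{-1}$, where $L$ is the upper Cholesky factor of $B_1^TB_1+B_2^TB_2$. If $\|G^TN\|_F<3\alpha$ on the restricted event, then $\|B_1\|_F\le4\alpha$ and $\|B_2^TB_2-I\|_F\le\alpha$.

For such a $B_2$, the map $B_1\mapsto B_1L^{-1}$ has derivative $I+O(\alpha)$ on the ball $\|B_1\|_F\le4\alpha$. It is injective there, and its inverse is 2-Lipschitz. The Gaussian density of $B_1$ now gives $h\le\eta^{-2k}$ on $\{\|Z\|_F<3\alpha\}$. This holds at every point, since $h$ is a lower semicontinuous fiber integral.

By (F5), and because the support of $f$ has volume at most $4^k$,

$$f(Z)\ge4^{-k}(1-\|Z\|_F^2)^{m/2}\ge c\,4^{-k}e^{-m\|Z\|_F^2/2}\qquad(\|Z\|_F\le2\alpha).$$

The last step uses $m\alpha^4\le1$. Integration over $\theta$ completes the proof. ∎

The exponential in Lemma 5.1 can be as large as $e^{c\lambda^2n}$, which would overwhelm the tail bound of Lemma 4.1. We absorb it into a supermartingale. Call a random object *blind* to level $\ell$ if it is a function of the first $i$ probes and answers and of the vectors and perturbed keys not owned by level $\ell$.

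**Lemma 5.2.** *Let $0\le i\le k$ and $\ell\ge2i+2$. Let $Y$ be a blind matrix on the side of level $\ell$, and let $\mathcal N$ be a blind subspace of dimension at most $2\delta n^2$. Outside a negligible event, $\|Z_\ell(i)\|_F\le2\alpha$ implies the following.*

(a) *The own rows of $Z_\ell(i)$, together with the row that a probe of $Y$ would append, have Frobenius norm at most $\alpha$. In particular, $|Y\bullet\widetilde E_\ell|\le3\alpha\|Y\|_F$.*

(b) $\|\Pi_{\mathcal N}E_\ell\|_F\le1/20$.

*Proof.* By Lemma 3.2, it suffices to work in the setting of Lemma 5.1. Since $e^{m\|Z\|_F^2/2}\le e^{\lambda^2n}$, part (b) follows from Lemma 4.2.

For (a), let $m_0=m-r-k$, and let $z_s$ be row $s$ of $Z$. Define

$$M_\theta=\prod_{s\text{ foreign}}\exp\Big(m_0\,G_s\bullet(Ez_s)-\frac{m_0}2\|z_s\|^2\Big)\prod_{s\text{ own}}\frac1m\exp\Big(\frac{m_0-1}2\|z_s\|^2\Big).$$

We claim that under $\mathbb P_0$ each factor has conditional mean at most 1.

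At a foreign step, $G_s'$ and $z_s$ are determined by the past, and $G_s$ is uniform on the unit sphere of a space of dimension at least $m_0$. The claim then follows from (F1). At an own step it is $G_s'$ that is uniform. With an independent standard Gaussian $g\in\mathbb R^2$, (F1) gives

$$\mathbb Ee^{(m_0-1)\|z_s\|^2/2}=\mathbb Ee^{\sqrt{m_0-1}\,g^Tz_s}\le\mathbb Ee^{(1-1/m_0)\|g\|^2/2}=m_0.$$

Thus $\mathbb E_0M_\theta\le1$ for every $\theta$. Also, wherever the integrand of Lemma 5.1 is nonzero,

$$e^{m\|Z\|_F^2/2}\le Cm^kM_\theta,\tag{5.1}$$

because $m\alpha n^{-7}$ and $(m-m_0+1)\alpha^2$ are bounded.

Next we control the operator norm of the foreign $G_s$. For $H$ on the side of level $\ell$, write $H=H^\circ+(H\bullet J)J$, where $H^\circ$ is the traceless block and $J$ is $J_1$ or $J_2$. Let $\mathcal D$ be the event that every $H$ in the span of the foreign $G_s$ satisfies

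$$\|H^\circ\|+|H\bullet J|\le C\|H\|_F/\sqrt n.\tag{5.2}$$

For a fixed unit vector $a\in\mathbb R^k$ and a fixed $B$ with $\|B\|_F\le1$, repeated use of (F1) bounds the moment generating function of $\sum_{s\text{ foreign}}a_sG_s\bullet B$ by $e^{t^2/2m_0}$. Take a union bound over a net of vectors $a$, over $B=J$, and over $B=vv^T-I/\nu$ with $v$ in a net. For a large enough $C$ in (5.2), this gives $\mathbb P_0(\mathcal D^c)\le e^{-n}$. So $\mathcal D^c$ contributes a negligible amount in Lemma 5.1.

Now fix $\tau\in\mathcal D$ with $\|Z\|_F\le2\alpha$, and let $\pi_\tau$ be the probability measure proportional to $M_\theta\,d\pi$. Its density with respect to $\pi$ is proportional to

$$\exp(m_0H_U\bullet U_\ell+m_0H_W\bullet W_\ell),$$

where $H_U,H_W$ lie in the span of the foreign $G_s$ and have Frobenius norm at most $2\alpha$.

Let $\mathcal Y$ be spanned by the own $G_s$ and the basis vector that $Y$ would append. This space is determined by $\tau$, has dimension at most $k+1$, and is orthogonal to $H_U$ and $H_W$. By (5.2), every unit $V\in\mathcal Y$ satisfies

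$$|V^\circ\bullet H_U^\circ|=|(V\bullet J)(H_U\bullet J)|\le C\alpha/\sqrt n.$$

Hence, conditionally on $w_\ell$, Lemma 4.1 applies to $u_\ell$ with $A=m_0(1-1/\nu)^{-1/2}H_U^\circ$ and test matrix $V^\circ$. The same holds with the roles of $u_\ell$ and $w_\ell$ exchanged. A $1/2$-net of the unit sphere of $\mathcal Y$ gives

$$\pi_\tau\big(\|\Pi_{\mathcal Y}E\|_F>\alpha/2\big)\le2\cdot5^{k+1}e^{-c\lambda\sqrt n}.$$

On $\Omega$, failure of the first assertion in (a) implies $\|\Pi_{\mathcal Y}E\|_F>\alpha/2$. By Lemma 5.1, (5.1) and $\mathbb E_0\int M_\theta\,d\pi\le1$, its probability is at most a negligible term plus

$$Cn^{21k}m^k5^{k+1}e^{-c\lambda\sqrt n}\le e^{(30\lambda^2-c\lambda)\sqrt n}.$$

This is negligible for small $\lambda$. The second assertion follows by expanding $\Pi_{\mathcal F}Y$ in the extended basis. ∎

**Theorem 5.3.** *For every probing algorithm, outside a negligible event, the following hold for all $0\le i\le k$:*

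$$\|Z_\ell(i)\|_F\le2\alpha\qquad(\ell\ge2i+2),\tag{5.3}$$

$$|K_j\bullet Y|\le4\alpha\|\Pi_0Y\|_F\qquad(Y\in\mathcal K_i,\ j\ge2i+1).\tag{5.4}$$

*Proof.* We first compare the bases used for different levels. Suppose $\|Z_\ell(i)\|_F\le6\alpha$. Then $\|\Pi_0Y\|_F^2\ge(1-36\alpha^2)\|\Pi_\ell Y\|_F^2$ on $\mathcal K_i$. So for $j=\ell,\ell+1$, the functional $\Pi_0Y\mapsto K_j\bullet Y$ is well defined. Let $\zeta_j$ be its coordinate vector in the Gram–Schmidt basis of $\Pi_0Y_1,\dots,\Pi_0Y_i$. This vector does not depend on $\ell$.

The images under $\Pi_0$ of the nonzero basis vectors for level $\ell$ have Gram matrix $I-ZZ^T$, with $Z=Z_\ell(i)$. If $L$ is its upper Cholesky factor, then $(\zeta_\ell,\zeta_{\ell+1})=L^{-T}Z$. By (F4),

$$\|Z_\ell(i)-(\zeta_\ell,\zeta_{\ell+1})\|_F\le C\alpha^3.\tag{5.5}$$

We now argue by induction, the case $i=0$ being trivial. Probe $i$ is blind to every level $\ell\ge2i$ at time $i-1$. By Lemma 5.2(a) and the induction hypothesis, outside a negligible event the own rows of $Z_\ell(i)$ have norm at most $\alpha$ for all these levels.

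Those among them on the side of probe $i$ acquire no new foreign row, so they satisfy $\|Z_\ell(i)\|_F\le3\alpha$. Every link $j\ge2i+1$ meets such a level, because levels $j-1$ and $j$ are on opposite sides. This proves (5.4).

By (5.4), $\|Z_\ell(i)\|_F\le6\alpha$ for every $\ell\ge2i+1$, so (5.5) applies to all these levels. For $\ell\ge2i+2$, the foreign entries in the two columns of $Z_\ell(i)$ therefore agree, up to $C\alpha^3$, with own entries of $Z_{\ell-1}(i)$ and $Z_{\ell+1}(i)$. Hence

$$\|Z_\ell(i)\|_F^2\le\alpha^2+2(\alpha+C\alpha^3)^2\le4\alpha^2.$$

At most $kr$ negligible events were excluded in all. ∎

**Corollary 5.4** (lower bound for exact projections). *Suppose that a randomized probing algorithm outputs $X,S$ after at most $k-2$ probes. Outside a negligible event, if $X,S\succeq0$ are within Frobenius distance 1 of $I+\mathcal L$ and $I+\mathcal L^\perp$, respectively, then $\operatorname{Tr}X,\operatorname{Tr}S\ge0.9n$. In particular, an algorithm that sees the constraints only through exact projections onto $\mathcal L$ needs $\Omega(\sqrt n/\log n)$ of them to halve the gap.*

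*Proof.* Use two more probes on the $\mathcal H_1$-components of $X-I$ and $S-I$. Then apply (5.4) with $j=r$, followed by Lemma 3.1. The last assertion follows from (2.2), since a projection costs two probes. ∎

## 6. Algorithms based on Newton systems

We now show that, on our random problem, $O(\kappa\beta)$ probes suffice to solve an admissible system to $\beta$ bits.

Just before probe $i+1$, a probing algorithm knows $\mathcal R$ on an invariant subspace $\mathcal V_i$. This subspace is spanned by $\mathcal K_i$, $\mathcal O\mathcal K_i$, links $1,\dots,2i+1$, and the off-diagonal blocks. On its complement, $\mathcal R$ moves any small subspace that the algorithm can specify away from itself.

**Lemma 6.1.** *Let $i<k$, and let $\mathcal N\subset\mathcal V_i^\perp$ be a subspace of dimension at most $2\delta n^2$, determined by the information available before probe $i+1$. Outside a negligible event, $\|\Pi_{\mathcal N}\mathcal R\Pi_{\mathcal N}\|\le1/2$.*

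*Proof.* Assume $\Omega$, (5.3) and (5.4). Consider the Gram matrix of the $\Pi_{\mathcal N}\widetilde E_j$ with $j\ge2i+2$. By Lemma 5.2(b), its diagonal entries are at most $(1/20+o(1))^2$. For $l\ne j$, the matrix $\Pi_{\mathcal N}\widetilde E_l$ is blind to level $j$. Applying Lemma 5.2(a) to its component on the side of level $j$ bounds the off-diagonal entries by $3\alpha$ in modulus. Since $r\alpha=o(1)$,

$$\sum_{j\ge2i+2}(\widetilde E_j\bullet D)^2\le\|D\|_F^2/256\qquad(D\in\mathcal N).\tag{6.1}$$

Let $D,D'\in\mathcal N$ be unit matrices with $\mathcal H_1$-components $D_1,D_1'$. Then $D\bullet\mathcal RD'=D\bullet\mathcal OD_1'+D'\bullet\mathcal OD_1$. By symmetry, it suffices to bound the first term by $1/4$ in modulus. We split $D_1'$ into three orthogonal parts.

The first part lies in the span of the $K_j$. It contributes $\sum_{j\ge2i+2}(K_j\bullet D')(\mathcal OK_j\bullet D)$. In each term, one of $K_j$ and $\mathcal OK_j$ is $\widetilde E_j$. Separating even and odd $j$, and using (6.1) with the Cauchy–Schwarz inequality, bounds this contribution by $1/8$.

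The second part lies in $\Pi_0\mathcal K_i$. For $Y\in\mathcal K_i$, the relation $D'\perp\mathcal V_i$ and (5.4) give

$$|D'\bullet\Pi_0Y|=\Big|\sum_{j\ge2i+2}(D'\bullet K_j)(K_j\bullet Y)\Big|\le4\alpha\sqrt r\,\|\Pi_0Y\|_F.$$

So this part has norm $o(1)$.

The third part lies in the orthogonal complement of $\mathcal K_i$ and all the $K_j$. Given the keys and the transcript, $\mathcal O$ is uniform on this space, whose dimension is at least $n^2/9$. By (F1) and (F2), the contribution is at most $1/16$ for all $D,D'$, except with probability

$$2\cdot9^{4\delta n^2}\exp\big(-n^2/(9\cdot2048)\big)\le e^{-cn^2}.$$

The three bounds sum to less than $1/4$. ∎

The next lemma uses the Peaceman–Rachford iteration [12] after eliminating the known subspace.

**Lemma 6.2.** *Let $2\le\kappa\le2^\beta$. Suppose that after $i$ probes a probing algorithm specifies a $(\kappa,\beta)$-admissible system, and that $i+C\kappa\beta\le k$. With at most $C\kappa\beta$ further probes it can compute a pair in $\mathcal L\times\mathcal L^\perp$ that satisfies (2.5) outside a negligible event.*

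*Proof.* Replacing $\mathcal M$ by $\mathcal M/\rho$ and $\Delta S$ by $\rho\Delta S$, we may take $\rho=1$. Admissibility then gives $2^{-\beta}\le\|\mathcal M\|\le2^{2\beta}$. Put

$$\mathcal C=(\mathcal I+\mathcal M)^{-1}(\mathcal M-\mathcal I),\qquad D_0=2(\mathcal I+\mathcal M)^{-1}H.$$

In terms of $D=\Delta X+\Delta S$, system (2.3) becomes $D=\mathcal C\mathcal RD+D_0$. For $V=(\mathcal I+\mathcal M)Y$,

$$\|V\|_F^2-\|\mathcal CV\|_F^2=4\,Y\bullet\mathcal MY.$$

It follows that $\|\mathcal C\|\le1-2^{-3\beta-1}$. By (2.4), it also follows that the eigenvectors of $\mathcal I-\mathcal C^*\mathcal C$ with eigenvalue below $2/\kappa$ span a space $\mathcal N_0$ of dimension at most $\delta n^2$.

Let $\Pi=\Pi_{\mathcal V_i}$ and $\Pi^\perp=\mathcal I-\Pi$. The algorithm knows the operators

$$\mathcal A=\mathcal I-\mathcal C\mathcal R\Pi,\qquad\mathcal C'=\Pi^\perp\mathcal A^{-1}\mathcal C\big|_{\mathcal V_i^\perp}.$$

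The matrix $Q=\Pi^\perp D$ satisfies

$$D=\mathcal A^{-1}(\mathcal C\mathcal RQ+D_0),\qquad Q=\mathcal C'\mathcal RQ+\Pi^\perp\mathcal A^{-1}D_0.\tag{6.2}$$

We first bound the singular values of $\mathcal C'$. For $Y\in\mathcal V_i^\perp$, put $V=Y+\mathcal R\Pi\mathcal A^{-1}\mathcal CY$. Then $\mathcal CV=\mathcal A^{-1}\mathcal CY$, and therefore

$$\|Y\|_F^2-\|\mathcal C'Y\|_F^2=\|V\|_F^2-\|\mathcal CV\|_F^2\ge\frac2\kappa\operatorname{dist}(V,\mathcal N_0)^2.$$

If $Y\perp\mathcal N_0$, this distance is at least $\|Y\|_F$, because $V\bullet Y=\|Y\|_F^2$. Thus $\|\mathcal C'\|\le1$. Moreover, the right singular vectors of $\mathcal C'$ with squared singular value above $1-2/\kappa$ span a space $\mathcal N_1$ of dimension at most $\delta n^2$.

Apply Lemma 6.1 to $\mathcal N=\mathcal N_1+\mathcal C'\mathcal N_1$. Let $Y\in\mathcal V_i^\perp$ be a unit matrix, and let $t=\operatorname{dist}(Y,\mathcal N_1)$. If $t\ge1/4$, then $\|\mathcal C'Y\|_F^2\le1-1/(8\kappa)$. Otherwise $\|\Pi_{\mathcal N_1}\mathcal R\mathcal C'Y\|_F\le1/2+t\le3/4$, and so

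$$\|\mathcal C'\mathcal R\mathcal C'Y\|_F^2\le1-\frac2\kappa+\frac2\kappa\cdot\frac9{16}.$$

The two cases together give $\|(\mathcal C'\mathcal R)^2\|^2\le1-1/(8\kappa)$.

Iterate the second equation of (6.2) $j$ times from zero, and substitute the result into the first equation to obtain $\widetilde D$. Return $(\widetilde D\pm\mathcal R\widetilde D)/2$, which is a pair in $\mathcal L\times\mathcal L^\perp$. This uses at most $2j+4$ probes. Since $\|\mathcal A^{-1}\|\le2^{3\beta+1}$ and $\|D\|_F\le2^{3\beta+2}\|H\|_F$, the residual is at most $2^{C\beta}e^{-cj/\kappa}\|H\|_F$. A suitable $j=O(\kappa\beta)$ gives (2.5). ∎

We can now prove the main result.

**Theorem 6.3.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large even $n$. For every $\kappa\ge2$ and $\beta\ge\log_2n$, the random problem (2.1), (3.1) can be equipped with a $\beta$-bit solver having this property. Let any randomized instance of Algorithm I pose*

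$$T\le\frac{c_0\sqrt n}{\kappa\beta\log n}$$

*$(\kappa,\beta)$-admissible systems and output $(X,S)$. Then, with probability at least $1-e^{-c_0\sqrt n}$:*

(a) *if $X,S\succeq0$ are within Frobenius distance 1 of $I+\mathcal L$ and $I+\mathcal L^\perp$, respectively, then $\operatorname{Tr}X\ge0.9n$ and $\operatorname{Tr}S\ge0.9n$;*

(b) *if $(X,S)$ is feasible, then $X\bullet S\ge0.8n$.*

*Proof.* We may assume $T\ge1$, which forces $\kappa\le2^\beta$. The solver runs the procedure of Lemma 6.2 on each system, with a fixed number of probes per system, and keeps its earlier probes. If the result violates (2.5), or the budget of $k-2$ probes is exhausted, it returns the exact solution instead. It is therefore always a $\beta$-bit solver, and its definition does not depend on the algorithm.

Combine Algorithm I with this procedure, omitting the fallback. For small $c_0$, the combination is a probing algorithm that uses at most $k-2$ probes. By Lemma 6.2, outside a negligible event all of its answers satisfy (2.5), so its run coincides with the actual run. Corollary 5.4 gives (a), and (2.2) then gives (b). ∎

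The bound does not depend on specially chosen errors.

**Corollary 6.4** (independent errors). *Suppose instead that each answer is the exact solution plus $2^{-\beta}\|H\|_F(\Gamma,\Gamma'/\|\mathcal M\|)$, where $\Gamma,\Gamma'$ are fresh standard Gaussian elements of $\mathcal S^n$. If $T\le c_0\sqrt n/(5\kappa\beta\log n)$, then conclusion (a) of Theorem 6.3 holds with probability at least $1-1/n-e^{-c_0\sqrt n}$.*

*Proof.* Take the $5\beta$-bit solver of Theorem 6.3, and let the algorithm add the noise itself. If that solver has error $(e_X,e_S)$ and residual $V$, then $e_S\bullet\mathcal Me_S=e_S\bullet V$. Hence $\|\mathcal M\|\|e_S\|_F$ and $\|e_X\|_F$ are at most $2^{1-4\beta}\|H\|_F$. Each simulated answer is thus within total variation distance $Cn^{-3}$ of the stated one. Summing over the $T$ answers proves the claim. ∎

**Corollary 6.5** (near-optimality of the short-step method). *Let $\kappa$ and $a$ be sufficiently large constants, let $\beta=a\log_2n$, and let $n$ be even. Consider randomized instances of Algorithm I that find a feasible pair with $X\bullet S\le n/2$, with probability at least $1/2$, for every problem (2.1) and every $\beta$-bit solver. The least possible $T$ is $\Omega(\sqrt n/\log^2n)$ and $O(\sqrt n)$.*

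*Proof.* The lower bound is Theorem 6.3(b). For the upper bound, run the short-step method of [16] with $\gamma=1/200$ and centering parameter $1-\gamma/\sqrt n$, until $\mu\le1/2$. The proof of [16, Theorem 4.1] bounds the Frobenius centrality measure after an exact step from $\mathcal N_F(\gamma)$ by $80\gamma^2\mu/(1-\sqrt2\gamma)^2$. So an exact step lands in $\mathcal N_F(\gamma/2)$.

By Corollary 2.3, the systems are admissible. By (2.2), the iterates and their inverses have norm $O(n)$. For large $a$, the solver's error therefore changes the centrality measure and $\mu$ by $O(1/n)$, and it preserves the linear constraints. The iterates stay in $\mathcal N_F(\gamma)$, and $O(\sqrt n)$ steps suffice. ∎

## 7. Concluding remarks

Monteiro and Tsuchiya [16] showed that the $O(\sqrt n)$ bound holds for every choice of scaling matrices. The present results give a converse in the black-box model with finite precision. No choice of balanced systems, right-hand sides or steps can improve that bound by more than logarithmic factors, even with randomization and unlimited side computation, as long as $\kappa$ and $\beta$ are polylogarithmic. A single distribution of problems is hard for all such algorithms.

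Several questions remain open.

- We do not treat exact solutions of general Newton systems, and the bound becomes vacuous once $\kappa\beta$ approaches $\sqrt n$. Both restrictions enter only through Lemma 6.2.
- The bound concerns one halving of the gap. We do not obtain an additional factor $L$ for a reduction by $2^{-L}$.
- The argument hides rank-one matrices in a space of dimension of order $n^2$, and it does not apply to linear programming.

Finally, like any oracle bound, Theorem 6.3 places no limit on algorithms that examine the constraint matrices directly.
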